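# Geometry of Cognitive Maps in Nonlinear Minimal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A cognitive map places states in coordinates where each action is a fixed displacement. In linear networks that predict the next state, these coordinates are known to span the dominant principal subspace of the minimum-norm representation. Its dimension is $d=G-1+d_{\rm inc}$, where $G$ counts connected components and $d_{\rm inc}$ counts independent action increments. We extend this theorem to nonlinear networks. For every continuous injective activation and every width up to a sharp threshold, we determine all global minimizers of the prediction loss. Their pre-activations lie entirely in the map. When the map separates states and the activation is not a polynomial, the threshold is the number of states. At that width the result also holds under arbitrary visitation and arbitrary invertible outcome noise. For sigmoid networks in large arenas, we determine the spectrum of every minimum-norm solution up to constants. At width $m$ with $P$ samples, exactly $d$ principal variances are nonzero, and each has order $m^{1+2/d}/\log^2P$.

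## 1 Introduction

Cognitive maps express relations among states through a few coordinates, so that direction and distance can be read from a representation (Tolman, 1948). A basic theoretical question is when learning to predict forces a network to adopt such coordinates.

*Geometry of Cognitive Maps in Minimal Representations* (Anonymous, 2027) answers this question for linear networks, using the minimum-representation-norm solutions of Braun et al. (2025). Its Theorems 2.4 and 2.5 assume deterministic transitions and equally visited states. They identify the top eigenspace in principal component analysis (PCA) with the action-consistent coordinates, and compute its dimension as $G-1+d_{\rm inc}$. That paper finds partial recovery of this geometry in simulated nonlinear networks. It leaves open both a theory of nonlinear solutions and the treatment of uncertain transitions.

Three other works are close to this question. Liu et al. (2022, Proposition 2) observe that zero loss and an injective decoder force summed embeddings to satisfy parallelogram relations. Our first theorem uses their injectivity idea, but derives the required property of the readout from optimality, including at positive loss. Theiss et al. (2026) study minimum-norm selection among symmetry-equivalent parameterizations of a fixed nonlinear function. We instead optimize over all networks that best fit a task. Ratzon & Barak (2025) relate map formation to the prediction horizon, with analysis for linear networks and experiments for nonlinear ones.

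We first show that, up to a critical width, the map contains the whole representation of every optimal network (Theorem 2.2). This bounds the dimension by $d$. The lower bound is harder, because a nonlinear network can identify every location in an arena from one generic coordinate. We prove that norm minimization nevertheless makes sigmoid networks in large arenas use all $d$ coordinates with comparable variance (Theorem 2.4). For arbitrary tasks, we obtain the exact dimension in two weakly nonlinear regimes (Theorem 2.5). We then establish stability and show that a restriction on width is necessary.

## 2 Theoretical Results

### 2.1 Cognitive maps in nonlinear predictive networks

The data are $P$ transitions $(s_i,a_i,s_i')$ on a set $\mathcal S$ of $D_s$ states, with $D_a$ actions. Column $i$ of $X$ concatenates the one-hot codes of $s_i$ and $a_i$. Column $i$ of $Y$ is the one-hot code $e_{s_i'}$. Let $n_s$ count the samples with $s_i'=s$. A state–action pair may have several successors.

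**Assumption 1.** A common stay action labels a self-transition at every state, and every action occurs in the data.

This combines Assumptions 2 and 3 of Anonymous (2027) and holds throughout.

We also allow outcome noise. The target of sample $i$ may be a random one-hot vector with mean $Qe_{s_i'}$, where $Q$ is an invertible column-stochastic matrix. For a network of width $m$ with entrywise activation $\phi$, the expected squared error is a constant plus
$$\mathcal L=\|W_2\phi(H)-QY\|_F^2,\qquad H=W_1X.$$

**Definition 2.1.** A network is *optimal* if it minimizes $\mathcal L$ at its width. A *minimum-representation-norm solution* (MRNS) minimizes $\|H\|_F^2+\|W_2\|_F^2$ among optimal networks.

For $\phi(z)=z$, $Q=I$ and sufficient width, this is the linear definition. In general it is the constrained form of the pre-activation penalty in equation (17) of Anonymous (2027). As in that paper, PCA is applied to $H$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of its centered covariance, normalized by $1/P$.

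For a matrix, $\|\cdot\|$ is the operator norm and $\nu_k(\cdot)$ is the $k$th largest singular value, taken to be zero beyond the rank. Logarithms are natural.

### 2.2 Action-consistent coordinates contain the entire representation

The space of action-consistent coordinates is
$$\mathcal F=\{f\in\mathbb R^{D_s}:\ \exists\,\delta\text{ such that }f(s_i')-f(s_i)=\delta(a_i)\text{ for all }i\}.$$
Let $d_{\rm inc}$ be the dimension of the space of increments $\delta$ that arise, and let $G$ count the components of the undirected transition graph. The kernel of $f\mapsto\delta$ consists of the functions constant on components. Thus, as in the linear theory,
$$d:=\dim\mathcal F-1=G-1+d_{\rm inc}.$$

Write $\mathcal F^m$ for the $m\times D_s$ matrices with rows in $\mathcal F$. A network is *confined to the map* if $H=FY$ for some $F\in\mathcal F^m$. Define the critical width
$$N_\phi=\dim\operatorname{span}\{\phi(f):f\in\mathcal F\}.$$
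For continuous nonpolynomial $\phi$, this is the number of classes of states that $\mathcal F$ distinguishes (Lemma A.2). In particular, it equals $D_s$ when $\mathcal F$ separates states.

We consider two regimes.

- **Balanced regime (B):** $Q=I$, all $n_s$ equal $n$, and $1\le m\le N_\phi$.
- **Full-width regime (F):** $m=N_\phi=D_s$, with arbitrary counts $n_s$ and arbitrary invertible $Q$.

**Theorem 2.2.** *Let $\phi$ be continuous and injective.*

1. *In either regime, a network is optimal if and only if*
$$H=FY,\qquad F\in\mathcal F^m,\qquad \operatorname{rank}\phi(F)=m,\qquad W_2=Q\,\phi(F)^+.$$
2. *In either regime an MRNS exists, and every optimal network has at most $G-1+d_{\rm inc}$ nonzero PCA eigenvalues. The optimal $F$ form a nonempty open subset of $\mathcal F^m$. Almost all of them give exactly $\min(m,d)$ nonzero eigenvalues.*
3. *The width threshold is sharp. Suppose that $m>N_\phi$, that the row space of $X$ is not contained in that of $Y$, and that an optimal network exists. Then some optimal network is not confined to the map.*

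Appendix A contains the proof.

The theorem covers sigmoid, tanh, softplus and leaky ReLU units. It also contains the subspace identification behind the linear theorem. For $\phi(z)=z$ and $m=1$ in regime (B), the optimal pre-activations are the nonzero vectors in the top right singular subspace of $Z=YX^+X$. Part 1 identifies this subspace as $Y^\top\mathcal F$.

### 2.3 Norm minimization recovers every task dimension

By Theorem 2.2, finding an MRNS amounts to minimizing
$$J(F)=\|FY\|_F^2+\|Q\,\phi(F)^+\|_F^2 \tag{1}$$
over $F\in\mathcal F^m$ with $\operatorname{rank}\phi(F)=m$. We first study this nonconvex problem for maps that fill a fixed fraction of a lattice box.

**Definition 2.3.** Let $d\ge1$ and $0<\rho\le1$. A task is *$\rho$-thick* if there is an injective map $x:\mathcal S\to\{1,\dots,L\}^d$ such that $\mathbf 1,x_1,\dots,x_d$ form a basis of $\mathcal F$ and $D_s\ge\rho L^d$.

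Let $\sigma(z)=1/(1+e^{-z})$. Every thick task has $N_\sigma=D_s$.

**Theorem 2.4.** *There are constants $c,C,m_0>0$, depending only on $d$ and $\rho$, with the following property. Let $\phi=\sigma$ and let the task be $\rho$-thick. Assume regime (B), or regime (F) with*
$$\min_s n_s\ge\rho P/D_s,\qquad \|Q\|\le1/\rho,\qquad \|Q^{-1}\|\le P.$$
*If $m\ge\max\{m_0,(\log P)^{2d}\}$, then every MRNS satisfies*
$$c\Lambda\le\lambda_d\le\lambda_1\le C\Lambda,\qquad \lambda_{d+1}=0,\qquad \Lambda:=\frac{m^{1+2/d}}{\log^2P}.$$
*Moreover, for all distinct states $s,t$,*
$$c\,\frac{\Lambda}{L^2}\le\frac{\|Fe_s-Fe_t\|^2}{\|x(s)-x(t)\|^2}\le C\,\frac{\Lambda}{L^2}.$$

Thus the representation has dimension exactly $G-1+d_{\rm inc}$. It also reproduces Euclidean distances with distortion independent of the size of the arena.

The proof, in Appendix B, compares two estimates. Units with gain of order $m^{1/d}/\log P$ suffice for an inexpensive readout, which limits the typical gain of an MRNS. If the gain along any direction were much smaller, the features would be nearly dependent and the readout would be too costly.

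The next result needs no thickness or size assumption. Let $\mathcal F^{(3)}$ be the span of the entrywise products $fgh$ with $f,g,h\in\mathcal F$.

**Theorem 2.5.** *For every task there are $\alpha_0\in(0,1)$ and $n_0$, depending only on $\mathcal F$, such that the following holds in regime (B) with $m\ge d+1$. Every MRNS has exactly $G-1+d_{\rm inc}$ nonzero PCA eigenvalues if either*

1. *$\phi(z)=\max(z,\alpha z)$ with $\alpha_0<\alpha<1$; or*
2. *$\phi=\sigma$, $m\le\dim\mathcal F^{(3)}$ and $n\ge n_0$.*

Appendix C contains the proof.

### 2.4 Confinement is stable but depends on width

In regime (B), let $\gamma=1-\nu_{d+2}(Z)^2/n$. This is the relative gap below the dominant subspace of $ZZ^\top$, and it is positive.

**Proposition 2.6.** *Assume regime (B), with $\phi$ continuous and injective. Consider a network such that $|\phi(z)-\phi(z')|\ge\alpha|z-z'|$ for all entries $z,z'$ of $H$, where $\alpha>0$. If $\mathcal L\le\min\mathcal L+n\varepsilon$, then*
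$$\min_{F\in\mathcal F^m}\|H-FY\|_F^2\le\frac{\varepsilon}{\alpha^2\gamma}\,\|\phi(H)\|^2.$$
*Suppose instead that the targets are arbitrary random one-hot vectors with mean matrix $M$, where $\|M-Y\|\le\eta\sqrt n$. If the network's expected loss is at most that of every confined network, the same bound holds with $\varepsilon=4\eta m$.*

In particular, a minimizer of $\mathcal L+\lambda(\|H\|_F^2+\|W_2\|_F^2)$ satisfies the loss condition with $\varepsilon=\lambda\min J/n$.

At large widths, norm minimization no longer produces confinement.

**Proposition 2.7.** *Consider a $\rho$-thick task with $Q=I$, equal counts $n_s=n$, and $D_a\le D_s$. Suppose that $D_s\ge\max\{m_0,(\log P)^{2d}\}$ for a sufficiently large $m_0(d,\rho)$. At width $(D_s+1)(D_a+1)$, sigmoid MRNSs exist and none is confined to the map.*

Both propositions are proved in Appendix D.

## 3 Results on Example Tasks

### 3.1 Nonlinearity concentrates all variance in the spatial coordinates

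Take an $L\times L$ grid, $L\ge3$, with four moves and a stay action. Add stay samples so that $n=5$. In the linear MRNS, the two spatial components carry at most a fraction $10/(L^2-5)$ of the variance (Appendix D.3). In every optimal sigmoid network of width at most $L^2$, spatial coordinates carry all of it.

At width $L^2$, prediction is exact. For large $L$, every MRNS then has two principal variances of order $L^4/\log^2L$.

Theorem 2.4 also applies to arenas with obstacles. If a connected subset of the lattice has moves along every axis, then $\mathcal F$ consists of its affine functions. Its thickness is its density in a surrounding cube.

### 3.2 Shared actions align separate environments despite noise

The shared-action task of Anonymous (2027) has two mazes with 17 states each. Two spatial coordinates and the maze indicator separate all 34 states, and $d=3$. Every optimal sigmoid network of width 34 therefore represents the two mazes as translates of one another. This holds for any visitation counts and any invertible outcome noise.

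### 3.3 Incompatible actions prevent prediction at minimal width

Since $QY$ has rank $D_s$, attaining $\mathcal L=0$ requires at least $D_s$ units. Appendix A shows that $D_s$ units with a continuous injective activation suffice exactly when $N_\phi=D_s$.

On a path with shared left and right actions, $D_s$ sigmoid units are therefore enough. Closing the path into a ring forces all increments to vanish. Then $N_\phi=1$, and no such network of width $D_s$ predicts exactly.

## 4 Discussion

The count $G-1+d_{\rm inc}$ governs nonlinear as well as linear representations. Limited width forces each unit to depend only on the next state, which confines pre-activations to the map. Norm minimization then spreads the representation over all coordinates of that map.

The results have four limitations. First, they concern optimal or nearly optimal networks and do not describe training dynamics. Second, they exclude the noninjective ReLU. Third, the exact dimension of an MRNS is proved only under the hypotheses of Theorems 2.4 and 2.5, whose thresholds we have not optimized. Elsewhere in regimes (B) and (F), we obtain the upper bound and the generic rank. Fourth, the behavior of MRNSs at widths between $N_\phi$ and that of Proposition 2.7 remains open. Our theorems therefore do not explain the simulations of Anonymous (2027), which use widths above $D_s$.

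# Appendix

## A Proofs for the Characterization of Optimal Networks

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^P$ be the row spaces of $X,Y$. Write $\Pi_V$ for orthogonal projection onto a subspace $V$. By Assumption 1, $Y$ has full row rank.

The first lemma appears in Appendix B.1 of Anonymous (2027).

**Lemma A.1.** $\mathcal X\cap\mathcal Y=Y^\top\mathcal F$.

*Proof.* We have $Y^\top f\in\mathcal X$ exactly when $f(s_i')=u(s_i)+t(a_i)$ for some functions $u,t$. The stay action $a_0$ gives $u=f-t(a_0)\mathbf 1$, so $f$ has increments $t(a)-t(a_0)$. Conversely, for $f\in\mathcal F$, take $u=f$ and $t=\delta$. □

Call two states equivalent if every $f\in\mathcal F$ takes the same value on both.

**Lemma A.2.** *If $\psi$ is continuous and not a polynomial, then $\{\psi(f):f\in\mathcal F\}$ spans the functions constant on equivalence classes.*

*Proof.* Each $\psi(f)$ is constant on classes. Choose $f\in\mathcal F$ with distinct values on distinct classes, by avoiding finitely many proper subspaces. Leshno et al. (1993) prove that the functions $t\mapsto\psi(at+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R$. Apply this to $K=f(\mathcal S)$, noting that $af+b\mathbf 1\in\mathcal F$. □

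*Proof of Theorem 2.2.* Let $V$ be the row space of $\phi(H)$. The space $\mathcal Y$ consists of the sample functions that depend only on $s_i'$. Since $\phi$ is injective, $\phi(h)\in\mathcal Y$ if and only if $h\in\mathcal Y$. Lemma A.1 therefore gives
$$V\subseteq\mathcal Y\iff H=FY\text{ for some }F\in\mathcal F^m. \tag{2}$$
In that case $\phi(H)=\phi(F)Y$. For $m\le N_\phi$, some $F\in\mathcal F^m$ has $\operatorname{rank}\phi(F)=m$, by the definition of $N_\phi$.

*Part 1, regime (B).* We use a rank bound of the kind found in Bourlard & Kamp (1988). Since $Y^\top Y=n\Pi_{\mathcal Y}$,
$$\mathcal L\ge\|Y(I-\Pi_V)\|_F^2
=n\Big(D_s-\dim V+\|(I-\Pi_{\mathcal Y})\Pi_V\|_F^2\Big)\ge n(D_s-m). \tag{3}$$
Equality holds throughout exactly when $\dim V=m$, $V\subseteq\mathcal Y$, and $W_2$ is the least-squares readout. These conditions can be met, so they characterize optimality. With $\Phi=\phi(F)$, the normal equation is $W_2\Phi\Phi^\top=\Phi^\top$. Hence $W_2=\Phi^+$.

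*Part 1, regime (F).* At width $m=D_s$, the equality $\mathcal L=0$ forces $V\supseteq\mathcal Y$, and hence $V=\mathcal Y$. By (2), it is equivalent to confinement together with $W_2\phi(F)=Q$. This is solvable exactly when $N_\phi=D_s$, and it gives the stated form.

*Part 2.* The optimal pairs $(H,W_2)$ form a nonempty closed set, which has an element of least norm.

The PCA covariance of $FY$ is $F(\operatorname{diag}p-pp^\top)F^\top$, where $p_s=n_s/P$. The middle matrix is positive semidefinite with kernel $\mathbb R\mathbf 1$. The PCA rank is therefore the dimension of the span of the rows of $F$ in $\mathcal F/\mathbb R\mathbf 1$. It is at most $d$, and it equals $\min(m,d)$ outside a proper algebraic subset of $\mathcal F^m$. The condition $\operatorname{rank}\phi(F)=m$ is open by continuity.

*Part 3.* If an optimal network is confined and $m>N_\phi$, one feature is a linear combination of the others. Transfer its readout to those units. Its pre-activation can then be replaced by any vector in $\mathcal X\setminus\mathcal Y$ without changing the output. □

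## B Proofs for the Sigmoid Spectrum

Here $c,C$ denote positive constants depending only on $d,\rho$. They may change between lines, and $m_0$ is chosen sufficiently large. Put
$$\ell=\log P,\qquad \tau=m^{1/d}/\ell,\qquad \bar x=x/L.$$
Under the hypotheses of Theorem 2.4, we have $m\le D_s\le P$ and $\tau\ge\ell\ge\log m_0$. The stated bounds on $n_s$ and $Q$ hold automatically in regime (B). Each $f\in\mathcal F$ has a unique expression $f=\langle\theta,\bar x\rangle+b$.

### B.1 Spatial variance and approximation of low-gain units

The next two lemmas do not involve the width. They need only thickness, $D_s\ge m_0$ and $n_s\ge\rho P/D_s$.

**Lemma B.1.** *The covariance $\Sigma$ of $\bar x$ under the weights $n_s/P$ satisfies $cI\preceq\Sigma\preceq dI$.*

*Proof.* The upper bound follows from $\|\bar x\|^2\le d$.

For the lower bound, fix a unit vector $u$ and a real number $b$. Set $r=\rho/(8\sqrt d)$. Some coordinate of $u$ has magnitude at least $d^{-1/2}$. Counting along that axis, the slab $|\langle u,\bar x\rangle-b|\le r$ contains at most
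$$L^{d-1}(2r\sqrt d\,L+1)\le\rho L^d/2\le D_s/2$$
states. Here we used $L\ge m_0^{1/d}\ge4/\rho$. The remaining states have total weight at least $\rho/2$. Taking $b$ to be the mean gives $u^\top\Sigma u\ge\rho r^2/2$. □

**Lemma B.2.** *Let $u_1,\dots,u_d$ be an orthonormal basis and let $T_1,\dots,T_d\ge0$. There is a subspace $U\subseteq\mathbb R^{D_s}$ with*
$$\dim U\le C\ell^d\prod_{i=1}^d(1+T_i)$$
*such that $\sigma(\langle\theta,\bar x\rangle+b)$ is within $2P^{-5}$ of $U$ in the supremum norm, for every $b$ and every $\theta$ with $|\langle\theta,u_i\rangle|\le T_i$ for all $i$.*

*Proof.* Cover the ball of radius $\sqrt d$ by disjoint boxes with side length $1/(d(1+T_i))$ along $u_i$. At most $C\prod_i(1+T_i)$ boxes are needed. Let $k=\lceil8\ell\rceil$, and let $U$ consist of the functions that are polynomials in $\bar x$ of degree less than $k$ on each box. Each box contributes at most $k^d$ dimensions.

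Within a box, $\langle\theta,\bar x\rangle+b$ differs from its value at the center by at most $1/2$. The sigmoid is holomorphic and bounded by $1$ on $|\operatorname{Im}z|\le\pi/2$, because $\operatorname{Re}e^{-z}\ge0$ there. By Cauchy's estimate, its Taylor coefficients at real points have modulus at most $1$. The remainder after $k$ terms is therefore at most $2^{1-k}\le2P^{-5}$. □

### B.2 An optimal network of small norm

The next proof combines a dimension count in the style of Landau (1967) with the representation of sinusoids by sigmoids, as in Barron (1993).

**Lemma B.3.** *There is a constant $C_1$ such that, for every subspace $U\subseteq\mathbb R^{D_s}$ of dimension less than $m$, some $f\in\mathcal F$ satisfies*
$$\|f\|_\infty\le C_1\tau,\qquad \operatorname{dist}(\sigma(f),U)\ge\frac{c}{\tau\sqrt P}.$$

*Proof.* Distances are Euclidean, and we complexify $U$ when necessary. Put $r=(D_s/m)^{1/d}\ge1$. Draw $\xi$ uniformly from $[-\pi/r,\pi/r]^d$, and let $w_\xi(s)=e^{i\langle\xi,x(s)\rangle}$.

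Since $x$ is injective and integer-valued, Parseval's identity on $[-\pi,\pi]^d$ gives $\mathbb E|\langle g,w_\xi\rangle|^2\le r^d$ for every unit vector $g$. Summing over an orthonormal basis of $U$,
$$\mathbb E\operatorname{dist}(w_\xi,U)^2\ge D_s-(m-1)r^d=D_s/m\ge1.$$
Fix $\xi$ with $\operatorname{dist}(w_\xi,U)\ge1$.

Set $\omega=\ell/(2\pi)$ and $z=\langle\xi,x\rangle/\omega\in\mathcal F$. Thickness gives $L/r\le(m/\rho)^{1/d}$, so $\|z\|_\infty\le C\tau$. The characteristic function of the logistic distribution gives, entrywise,
$$\int_{\mathbb R}\sigma'(z-b)e^{i\omega b}\,db=\frac{\pi\omega}{\sinh\pi\omega}\,w_\xi,\qquad
\frac{\pi\omega}{\sinh\pi\omega}\ge\frac{\ell}{\sqrt P}.$$

Let $R=\|z\|_\infty+\ell\le C\tau$. Restricting the integral to $[-R,R]$ changes each entry by at most $2/P$. It therefore changes the vector by at most $2/\sqrt P$. The restricted integral has distance at least $(\ell-2)/\sqrt P$ from $U$.

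After integration by parts, the restricted integral equals
$$\big[-\sigma(z-b)e^{i\omega b}\big]_{b=-R}^{R}+i\omega\int_{-R}^R\sigma(z-b)e^{i\omega b}\,db.$$
The coefficients have total variation $2+2R\omega\le C\tau\ell$. By the triangle inequality, some $f=z-b\mathbf 1$ with $|b|\le R$ has the required distance. It also satisfies $\|f\|_\infty\le2R$. □

**Lemma B.4.** $\min J\le CPm\tau^2$.

*Proof.* We use the maximal-volume argument from the classical proof of Auerbach's lemma. Among $f_1,\dots,f_m\in\mathcal F$ with $\|f_j\|_\infty\le C_1\tau$, maximize the Gram determinant of $\sigma(f_1),\dots,\sigma(f_m)$. The maximum exists by compactness. It is positive by repeated use of Lemma B.3.

Let $\Delta_j$ be the distance of $\sigma(f_j)$ from the span of the other features. With those features fixed, the determinant is proportional to $\Delta_j^2$. Maximality and Lemma B.3 thus give $\Delta_j\ge c/(\tau\sqrt P)$. For $\Phi=\sigma(F)$, it follows that
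$$\|\Phi^+\|_F^2=\operatorname{tr}(\Phi\Phi^\top)^{-1}=\sum_j\Delta_j^{-2}\le CPm\tau^2.$$
Finally, $\|FY\|_F^2\le C_1^2Pm\tau^2$ and $\|Q\|\le1/\rho$. □

### B.3 Proof of Theorem 2.4

Take any MRNS. Write the rows of $F$ as $f_j=\langle\theta_j,\bar x\rangle+b_j$, and put $\Phi=\sigma(F)$. Let $\Theta$ have rows $\theta_j^\top$. Denote the eigenvalues of $\Theta^\top\Theta/m$ by $t_1^2\ge\dots\ge t_d^2$, with $t_i\ge0$ and orthonormal eigenvectors $u_i$. The PCA covariance is $\Theta\Sigma\Theta^\top$.

*Upper bound.* Lemmas B.1 and B.4 give
$$cPm\,t_1^2\le P\operatorname{tr}(\Theta\Sigma\Theta^\top)\le\|FY\|_F^2\le CPm\tau^2.$$
Thus $t_1\le C\tau$. Since $m,\tau\le P$, Lemma B.4 also gives
$$\nu_m(\Phi)^{-1}=\|\Phi^+\|\le\|Q^{-1}\|\sqrt{J(F)}\le CP^3. \tag{4}$$

*Lower bound.* For each $i$, at most $m/(2d)$ rows satisfy $|\langle\theta_j,u_i\rangle|>\sqrt{2d}\,t_i$. Hence at least $m/2$ rows meet the hypothesis of Lemma B.2 with $T_i=\sqrt{2d}\,t_i$. Let $U$ be the subspace from that lemma.

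If $\dim U<m/2$, the approximants of these rows are linearly dependent. A unit vector $w$ expressing the dependence satisfies
$$\|w^\top\Phi\|\le2P^{-5}\sqrt{mD_s}\le2P^{-4}.$$
This contradicts (4), because $P\ge m_0$ is large. Therefore $\dim U\ge m/2$, which yields
$$\prod_{i=1}^d(1+t_i)\ge c\,m/\ell^d=c\tau^d.$$
Each factor is at most $C\tau$, so $1+t_d\ge c\tau$. Since $\tau\ge\log m_0$, increasing $m_0$ gives $t_d\ge c\tau$ with a smaller constant.

We have proved
$$cm\tau^2I\preceq\Theta^\top\Theta\preceq Cm\tau^2I.$$
Since $m\tau^2=\Lambda$, Lemma B.1 gives the spectrum. The distance bounds follow from $Fe_s-Fe_t=\Theta(x(s)-x(t))/L$. □

## C Proofs for the Dimension of Arbitrary Tasks

In regime (B), the objective is $J(F)=n\|F\|_F^2+\|\phi(F)^+\|_F^2$. It depends on the data only through $\mathcal F$ and $n$. Constants in this appendix may depend on $\mathcal F$ and $m$.

### C.1 A missing coordinate can be used to lower the norm

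**Lemma C.1.** *Fix $\mathcal F$, $m$ and $\mu>0$, and allow $\phi$ and $n$ to vary. There is no sequence of minimizers $F$ and unit vectors $v\in\mathcal F$ with $Fv=0$ such that, writing $\Phi=\phi(F)$ and $\nu=\nu_m(\Phi)$,*

1. *$\|\Phi v\|=O(\nu)$ and $n\nu^4\to0$;*
2. *$\phi(F+\mu\nu qv^\top)=\Phi+\nu qv^\top+o(\nu)$ for each fixed $q\in\mathbb R^m$.*

*Proof.* Suppose that such a sequence exists. Put
$$B=\Phi/\nu,\qquad W=B^+,\qquad p=W^\top v,\qquad v_\perp=v-B^\top p,\qquad \beta=\|v_\perp\|^2.$$
Then $\|W\|=1$, the vector $v_\perp$ is orthogonal to the rows of $B$, and
$$1=\beta+\langle Bv,p\rangle. \tag{5}$$

For $\|q\|\le1/2$, we have
$$B+qv^\top=(I+qp^\top)B+qv_\perp^\top.$$
The first summand has pseudoinverse $W_q=W(I+qp^\top)^{-1}$. The second adds $\beta qq^\top$ to the row Gram matrix. The Sherman–Morrison formula gives
$$\Psi(q):=\|(B+qv^\top)^+\|_F^2=\|W_q\|_F^2-\frac{\beta\|W_q^\top W_qq\|^2}{1+\beta\|W_qq\|^2}. \tag{6}$$

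All $m$ singular values of $B+qv^\top$ are at least $1/2$. By Weyl's inequality, an $o(1)$ perturbation preserves its rank and changes $\Psi(q)$ by $o(1)$. Minimality of $F$, together with $Fv=0$ and hypothesis 2, therefore gives
$$0\le\nu^2\big(J(F+\mu\nu qv^\top)-J(F)\big)=\mu^2n\nu^4\|q\|^2+\Psi(q)-\Psi(0)+o(1).$$

Pass to a subsequence along which $W,v,p,\beta$ converge, and use the same letters for the limits. The right side of (6), evaluated at these limits, is minimized at $q=0$.

Its gradient there is $-2W^\top Wp$. Hence $Wp=0$, and $\|p\|^2=v^\top Wp=0$. It follows that $W_q=W$. Since $W\ne0$, minimality in (6) now forces $\beta=0$. This contradicts (5), because $Bv$ stays bounded. □

### C.2 Proof of Theorem 2.5

There are finitely many admissible widths, so fix $m$. If the theorem fails, there is a sequence of MRNSs of PCA rank less than $d$, with $\alpha\to1$ in case 1 or $n\to\infty$ in case 2. By the rank description in Appendix A, each has a unit vector $v\in\mathcal F\cap\mathbf 1^\perp$ with $Fv=0$.

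In each case we will write $\Phi=\Phi_0+E$, where the rows of $\Phi_0$ lie in $\mathcal F\cap v^\perp$, and show that
$$\|E\|=O(\nu),\qquad n\|E\|^4\to0. \tag{7}$$
Since $\operatorname{rank}\Phi_0\le d<m$, we have $\nu\le\|E\|$. Also $\|\Phi v\|\le\|E\|$. Thus (7) implies hypothesis 1 of Lemma C.1.

*Leaky ReLU.* Write $\phi(z)=z+\eta z_-$, where $\eta=1-\alpha$ and $z_-=\max(-z,0)$.

Construct a fixed $F_0\in\mathcal F^m$ as follows. Its first $d+1$ rows are a basis of $\mathcal F$ consisting of positive vectors, which exists because $\mathbf 1\in\mathcal F$. Its remaining rows $f_j$ have negative parts that are independent modulo $\mathcal F$. Lemma A.2 allows this because $m\le N_\phi$.

Fixed row operations turn the remaining rows of $\phi(F_0)$ into $\eta(f_j)_-$. Hence $\nu_m(\phi(F_0))\ge c\eta$. Positive homogeneity gives
$$\min J\le C\inf_{t>0}\big(nt^2+(t\eta)^{-2}\big)\le C\sqrt n/\eta.$$
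Take $\Phi_0=F$ and $E=\eta F_-$. Then
$$\|E\|^2\le\eta^2J(F)/n\le C\eta/\sqrt n,\qquad \nu^2\ge1/J(F)\ge c\eta/\sqrt n.$$
This proves (7). Hypothesis 2 holds with $\mu=1$, since $\eta z_-$ is $\eta$-Lipschitz.

*Sigmoid.* We use
$$\sigma(z)=\tfrac12+\tfrac z4-\tfrac{z^3}{48}+O(z^5),\qquad \big|\sigma(z)-\tfrac12-\tfrac z4\big|\le\tfrac{|z|^3}{48}.$$
Let $\Pi_0,\Pi_1,\Pi_3$ project onto $\mathbb R\mathbf 1$, $\mathcal F\cap\mathbf 1^\perp$ and $\mathcal F^{(3)}\cap\mathcal F^\perp$, respectively. For $0<t\le1$, set $T_t=\Pi_0+t^{-1}\Pi_1+t^{-3}\Pi_3$. For $f\in\mathcal F$, as $t\to0$,
$$T_t\,\sigma(tf)\longrightarrow\tfrac12\mathbf 1+\tfrac14\Pi_1f-\tfrac1{48}\Pi_3f^3.$$
These limits span $\mathcal F^{(3)}$. Indeed, rescaling $f$ separates the three terms, and cubes span $\mathcal F^{(3)}$ by polarization.

Choose $F_0$ with $m$ rows whose limits are independent. Since $\|T_t\|\le t^{-3}$, we have $\nu_m(\sigma(tF_0))\ge ct^3$ for small $t$. Taking $t=n^{-1/8}$ gives $\min J\le Cn^{3/4}$. Consequently,
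$$\|F\|_F\le Cn^{-1/8},\qquad \nu\ge cn^{-3/8}.$$
With $\Phi_0=\frac12\mathbf 1\mathbf 1^\top+F/4$, we obtain $\|E\|\le Cn^{-3/8}$, which proves (7). Hypothesis 2 holds with $\mu=4$, because $F\to0$, $\nu\to0$, and $\sigma'$ is continuous with $\sigma'(0)=1/4$.

Both cases contradict Lemma C.1. □

## D Proofs for Stability, Wide Networks and the Linear Comparison

### D.1 Proof of Proposition 2.6

Let $V$ be the row space of $\phi(H)$. We first show that
$$\|(I-\Pi_{\mathcal Y})\Pi_V\|_F^2\le\varepsilon. \tag{8}$$
Under the excess-loss hypothesis, this follows from (3).

For random targets, let $V_0\subseteq\mathcal Y$ be the $m$-dimensional feature space of a network from Theorem 2.2. Comparing with its best readout for $M$ gives $\|M\Pi_V\|_F\ge\|M\Pi_{V_0}\|_F$. Replacing $M$ by $Y$ changes each side by at most $\eta\sqrt{nm}$. Therefore $\|Y\Pi_V\|_F\ge(1-2\eta)\sqrt{nm}$. The left side of (8) equals $\dim V-\|Y\Pi_V\|_F^2/n$, which is thus at most $4\eta m$.

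By (8), the squared distances of the rows of $\phi(H)$ from $\mathcal Y$ sum to at most $\varepsilon\|\phi(H)\|^2$. For any $g\in\mathbb R^P$,
$$\operatorname{dist}(g,\mathcal Y)^2=\frac1{2n}\sum_{i,j:\,s_i'=s_j'}(g_i-g_j)^2.$$
Each row $h$ of $H$ therefore satisfies $\alpha\operatorname{dist}(h,\mathcal Y)\le\operatorname{dist}(\phi(h),\mathcal Y)$.

Finally, $\|Zg\|^2=n\|\Pi_{\mathcal Y}\Pi_{\mathcal X}g\|^2$. Thus $Z$ has top singular value $\sqrt n$, with right singular subspace $\mathcal X\cap\mathcal Y$ of dimension $d+1$. In particular, $\gamma>0$. If $h_1\in\mathcal X$ is the component of $h$ orthogonal to this subspace, then
$$\operatorname{dist}(h,\mathcal Y)^2=\|h_1\|^2-\|Zh_1\|^2/n\ge\gamma\|h_1\|^2.$$
Summing over rows and using Lemma A.1 proves the claim. □

### D.2 Proof of Proposition 2.7

Use the notation and constants of Appendix B. Build one unit with pre-activation $u+v$ for each pair in which $u$ is zero or a current-state indicator, and $v$ is zero or an action indicator. This uses $(D_s+1)(D_a+1)$ units and gives $\|H\|_F^2\le2P(D_s+D_a+2)$.

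For $u,v\in\{0,1\}$,
$$\sigma(u+v)-\sigma(u)-\sigma(v)+\sigma(0)=\kappa uv,\qquad \kappa=\sigma(2)-2\sigma(1)+\sigma(0)\ne0.$$
Each action translates the injective coordinate $x$. Transitions are therefore deterministic, and each state has at most one predecessor per action. Each row of $Y$ is consequently a sum of at most $\min(n,D_a)$ products $uv$. This yields exact prediction with $\|W_2\|_F^2\le CD_snD_a=CPD_a$.

MRNSs therefore exist, have zero loss, and have norm objective at most $CPD_s$.

Suppose that one is confined. Then $W_2\Phi=I$ and $\|W_2\|\le CP$. Lemma B.1 gives $\sum_j\|\theta_j\|^2\le C_2D_s$, so at most $D_s/2$ rows have $\|\theta_j\|^2>2C_2$. Lemma B.2 approximates all other rows of $\Phi$ in a subspace $U$ with
$$\dim U\le C\ell^d\le C\sqrt{D_s}<D_s/2.$$
Choose a unit vector $g$ orthogonal to $U$ and to the exceptional rows of $\Phi$. Since $m\le4P^2$,
$$1=\|W_2\Phi g\|\le CP\cdot2P^{-5}\sqrt{mD_s}\le CP^{-5/2}.$$
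This is impossible for $P\ge m_0$ sufficiently large. □

### D.3 The variance share of the map in linear networks

Consider balanced deterministic data with $D_s>D_a$. By Appendices A and B.1 of Anonymous (2027), the unnormalized centered covariance of a linear MRNS has trace $\sum_i\nu_i(Z)-\sqrt n$. The map contributes $d\sqrt n$.

Let $n_{st}$ count transitions from $s$ to $t$. Each state has at most $D_a$ successors. Projecting the rows of $Y$ onto the current-state indicators and applying Cauchy–Schwarz gives
$$\|Z\|_F^2\ge\sum_s\frac{\sum_tn_{st}^2}{\sum_tn_{st}}\ge\frac P{D_a}.$$
Since $\nu_i(Z)\le\sqrt n$ and $P=nD_s$, it follows that $\sum_i\nu_i(Z)\ge\sqrt n\,D_s/D_a$. The map's share of the variance is therefore at most $dD_a/(D_s-D_a)$. For the square grid, this is $10/(L^2-5)$. □
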